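\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{An $\eps^{-3/4}$ lower bound on communication rounds for distributed semi-definite programming with diagonal constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many communication rounds a network of agents needs to solve an $n\times n$ semi-definite program with diagonal constraints, such as the MAXCUT relaxation, to relative error $\eps$. For every fixed $\delta\in(0,1)$, we prove that every algorithm with messages of at most $n^{1-\delta}$ bits needs $\eps^{-3/4}/\mathrm{polylog}(n)$ rounds, for all $\eps$ between a small inverse power of $n$ and an inverse power of $\log n$. The bound is unconditional and places no restriction on local computation, randomization or the content of messages. It holds on path networks, for sparse non-negative coefficient matrices whose programs have a rank-one optimal solution. In contrast, messages of $O(n\log n)$ bits solve every sparse instance on every network in $O(\eps^{-1/2}\log n)$ rounds. Thus the accelerated rate $\eps^{-1/2}$ is attainable, but only with messages almost as long as the whole input. In particular, no low-rank, splitting or interior-point method that exchanges data of the usual size can attain it.
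\end{abstract}

\begin{IEEEkeywords}
Semi-definite programming with diagonal constraints, distributed optimization, communication rounds, lower bounds, acceleration.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{emi-definite} programming (SDP) with diagonal constraints is the standard relaxation of the maximum cut problem \cite{GW}, and it is also used in phase retrieval \cite{WdM}. Large instances are handled without storing the matrix variable. The Burer--Monteiro factorization replaces it by a factor of rank about $\sqrt{2n}$ \cite{BM,BVB}. Multiplicative-weights methods reach relative error $\eps$ with a number of matrix--vector products that is polynomial in $1/\eps$ and $\log n$ \cite{AK,LP}.

When the coefficients are spread over a network, communication becomes the main cost. Distributed methods have been built on the alternating direction method of multipliers \cite{KL} and on interior-point steps over a clique tree \cite{PHAR}. Jiang, Zeng, Sun and Chen \cite{JZSC} gave synchronous and asynchronous Burer--Monteiro methods, in which neighbors exchange one vector for each index they share. Their analysis is asymptotic, and they proposed communication-efficient algorithms as a direction for future work. The natural target is about $\eps^{-1/2}$ rounds. This is the rate of accelerated methods for smooth convex problems \cite{Nes}. It is also the rate of the Lanczos method for an extreme eigenvalue \cite{KW}, which is the same SDP with the diagonal constraints replaced by their sum.

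Existing lower bounds do not decide whether this target can be met. The round lower bounds of \cite{AS,Sca} split a chain-like convex function between agents. They concern general convex functions and algorithms with restricted update rules. The bounds of \cite{TL} count bits instead of rounds. For the integral maximum cut problem, strong distributed lower bounds are known \cite{Bac,CL}, but they do not carry over to the relaxation. For the relaxation, Fan and Montanari \cite{FM} studied algorithms that see a neighborhood of bounded radius. As shown below, arguments based on distance alone cannot prove that finding a solution takes more than $O(\eps^{-1/2}\log n)$ rounds.

In this paper, we show that the target is out of reach for every algorithm with short messages. There are three contributions.
\begin{itemize}
\item We prove that messages of $n^{1-\delta}$ bits force $\eps^{-3/4}/\mathrm{polylog}(n)$ rounds. More generally, a path of length $D\le\eps^{-1/4}$ forces $D\eps^{-1/2}/\mathrm{polylog}(n)$ rounds, both for finding a solution and for estimating the optimal value. To our knowledge, this is the first round lower bound for this SDP beyond the accelerated rate.
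\item We obtain the same exponent $3/4$ when every vertex of the MAXCUT graph is a processor. This setting includes the CONGEST model.
\item We complement these bounds with a simple algorithm that takes $O(\eps^{-1/2}\log n)$ rounds and uses messages of $O(n\log n)$ bits on sparse instances. Hence the message length $n^{1-\delta}$ in the lower bound is essentially the largest possible.
\end{itemize}

The proofs use several known ideas. These are pointer chasing \cite{NW}, its use along long paths of a network \cite{NDP}, fingerprints from small-bias sets \cite{NN,BCWW}, and permutation branching programs \cite{Bar} combined with the interpolation method of Cook and Mertz \cite{CM}. The new step is an encoding of pointer chasing in the MAXCUT relaxation that is robust enough to give the exponent $3/4$.

Section \ref{sec:not} fixes notation. Section \ref{sec:main} describes the model and states the results, and Section \ref{sec:proof} proves them. Section \ref{sec:con} concludes.

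\section{Mathematical Notations}\label{sec:not}

We write $\ip{\cdot}{\cdot}$ for the Euclidean or Frobenius inner product and $\|\cdot\|$ for the Euclidean norm. For a matrix $M$, let $w(M)=\sum_{i,j}M_{ij}$. The field with $q$ elements is $\F_q$, and $e_i$ is the $i$th standard basis vector of $\F_2^R$. For $g,z\in\F_2^R$, let $\chi_g(z)=(-1)^{\sum_ig_iz_i}$. The symbol $\E_g$ denotes the uniform average over the range of $g$. The total variation distance between the laws of two random variables is $\TV(\cdot,\cdot)$, and $I(\cdot\,;\cdot)$ is mutual information in bits. The function $\log$ has base two.

\section{Problem Description and Main Results}\label{sec:main}

\subsection{Problem description}

We use the setting of \cite{JZSC}. There are $m\le n$ agents, numbered from $0$. Agent $a$ has an index set $J_a$, and these sets cover $\{1,\dots,n\}$. Two agents are neighbors if their index sets intersect, and the resulting graph $\mathcal G$ is connected. Agent $a$ privately knows a symmetric non-negative matrix $M^a$ with zero diagonal, supported on $J_a\times J_a$. With $M=\sum_aM^a$, the problem is
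\begin{equation}\label{sdp}
f^*=\min\{\ip MX:\ X\succeq0,\ X_{ii}=1\text{ for all }i\}.
\end{equation}
A feasible $X$ is an \emph{$\eps$-solution} if $\ip MX\le f^*+\eps w(M)$. The relaxed cut value of $X$ is $(w(M)-\ip MX)/4$, and $-w(M)\le f^*\le0$. Hence $\eps$ is, within a factor of two, the relative error in the MAXCUT relaxation. An instance is \emph{sparse} if the matrices $M^a$ have at most $10n$ non-zero entries in total, all of them integers not exceeding $n^2$.

\begin{definition}
In an algorithm with \emph{bandwidth} $B$, every agent sends at most $B$ bits to each neighbor in each round. Local computation and memory are unlimited. All agents know $\eps$, all index sets and a common random string. The algorithm \emph{solves} an instance if the agents output the blocks $J_a\times J_a$ of one $\eps$-solution. It \emph{evaluates} the instance if agent $0$ outputs a number within $\eps w(M)$ of $f^*$.
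\end{definition}

\subsection{Lower bound for short messages}

The main result is the following theorem.

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ there is a constant $\kappa$ such that the following holds for all sufficiently large $n$. Let
\[
n^{-\delta/20}\le\eps\le(\log n)^{-2\kappa},
\]
and let $D$ be an integer with $1\le D\le\eps^{-1/4}$. There are index sets $J_0,\dots,J_D$ for which $\mathcal G$ is a path, neighbors share at most $\eps^{-3/2}\log n$ indices, and every algorithm with bandwidth $n^{1-\delta}$ that solves, or evaluates, each sparse instance with probability at least $2/3$ uses at least
\[
D\,\eps^{-1/2}(\log n)^{-\kappa}
\]
rounds in the worst case. For $D=\lfloor\eps^{-1/4}\rfloor$, this is at least $\frac12\eps^{-3/4}(\log n)^{-\kappa}$. The bound for solving holds even under the promise that \eqref{sdp} has an optimal solution of rank one.
\end{theorem}

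\begin{corollary}\label{cor}
Let $\delta,\kappa,n,\eps$ be as above. Suppose that each vertex of a connected weighted graph is a processor that knows its incident edges, and that each edge carries $n^{1-\delta}$ bits per round in each direction. The vertices must output unit vectors whose Gram matrix is, with probability at least $2/3$, an $\eps$-solution for the weighted adjacency matrix. Then at least $\frac12\eps^{-3/4}(\log n)^{-\kappa}$ rounds are needed on graphs with at most $n$ vertices.
\end{corollary}

\begin{remark}
Take $\delta=1/3$, so that neighbors share $s\le n^{1/40}\log n$ indices. One message then has room for $s\lceil\sqrt{2n}+1\rceil+s^4$ numbers of $n^{1/10}$ bits each. This accommodates the vectors exchanged in \cite{JZSC}, the shared matrix blocks of splitting methods, and Hessians with respect to those blocks. No choice of step sizes, momentum or local subproblem lets such methods beat Theorem \ref{thm:lower}. The bound also applies to asynchronous algorithms, since they must work when all clocks and delays are equal.
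\end{remark}

\begin{remark}\label{rem:idea}
The exponent has the following origin. The hard instance moves a unit of probability mass through $K$ stages of a computation, and following the computation takes about $KD$ rounds. A feasible matrix can avoid the computation in two ways. It can leak mass $1/K$ at each stage, at a relative cost of about $K^{-2}$. It can also put mass on a wrong successor state, which is rejected at the other end of a path of length $D$. The path charges $D^{-2}$ times the squared length of a vector, and this squared length is the mass itself. The charge is therefore \emph{linear} in the mass, so spreading it over the stages does not reduce it. Its relative cost is about $1/(KD^2)$. Both costs equal $\eps$ when $K=\eps^{-1/2}$ and $D=\eps^{-1/4}$.
\end{remark}

\subsection{Distributed algorithm with long messages}

The next algorithm is a discrete form of the IMS localization formula for Schr\"odinger operators \cite{CFKS}. For an agent $c$ and an index $i$, let $\dist(c,i)$ be the distance in $\mathcal G$ from $c$ to the nearest agent whose index set contains $i$. Put $\theta=\sqrt{\eps/32}$ and $L=\lceil\theta^{-1}\ln(2\sqrt m)\rceil$. Define $\xi(i),\varphi(i)\in\mathbb R^m$ by
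\[
\xi_c(i)=\max\Big\{e^{-\theta\dist(c,i)}-\frac1{2\sqrt m},\,0\Big\},\qquad \varphi(i)=\frac{\xi(i)}{\|\xi(i)\|},
\]
and let $\Phi_c=\operatorname{diag}(\varphi_c(1),\dots,\varphi_c(n))$. Among the feasible matrices that minimize $\ip{\Phi_cM\Phi_c}{\cdot}$, let $X^c$ be the one of least Frobenius norm. For $2L+2$ rounds, every agent forwards all non-zero entries of local matrices that it has seen. It then outputs its block of
\begin{equation}\label{glue}
X=\sum_c\Phi_cX^c\Phi_c .
\end{equation}

\begin{theorem}\label{thm:upper}
For $0<\eps<1$, this algorithm solves every instance on every network in $O(\eps^{-1/2}\log(2m))$ rounds. On sparse instances, its bandwidth is $O(n\log n)$.
\end{theorem}

\section{Theoretical analysis}\label{sec:proof}

We first prove three auxiliary lemmas. We then construct and analyze the hard instances, and finally treat the algorithm with long messages.

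\subsection{Auxiliary lemmas}

Let $K=rH$. Given \emph{tables} $\alpha_1,\dots,\alpha_K:\F_2^r\to\F_2$, define
\begin{equation}\label{rec}
y_j=0\quad(j\le0),\qquad y_j=\alpha_j(y_{j-r},\dots,y_{j-1})\quad(1\le j\le K).
\end{equation}
Block $i$ consists of the indices $(i-1)r<j\le ir$. Alice owns the tables of the odd blocks and Bob owns those of the even blocks. The first lemma adapts the pointer-chasing argument of \cite{NW} to this recursion.

\begin{lemma}\label{lem:ptr}
Let all table entries be independent and uniform. Suppose that the players exchange messages $\Pi_1,\dots,\Pi_{H-1}$ of $N$ bits each, where $\Pi_i$ is sent by the owner of block $i+1$. Then any guess computed from the messages equals $y_K$ with probability at most $\frac12+K\sqrt{H(N+r)2^{-r}}$, even with shared randomness.
\end{lemma}

\textbf{Proof:} We may fix the shared randomness. Let $Y_i\in\F_2^r$ list the bits $y_j$ of block $i$. Put
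\[
Z_i=(\Pi_1,Y_1,\dots,\Pi_{i-1},Y_{i-1}),\qquad d_i=\TV\big((Z_i,Y_i),(Z_i,U)\big),
\]
where $U$ always denotes an independent uniform string of the appropriate length. Each bit of $Y_1$ is read from a new table, so $d_1=0$.

Fix $i<H$ and let $\Theta=(Z_i,\Pi_i)$, which has at most $H(N+r)$ bits. Each entry of this list is a function of the earlier entries and of one player's tables. Hence the two players' tables are conditionally independent given $Z_i$, and also given $\Theta$. Given $Z_i$, the variables $Y_i$ and $\Pi_i$ depend on different players, so $\TV((\Theta,Y_i),(\Theta,U))=d_i$.

Write $Y_{i+1}=A(Y_i)$, where the map $A$ is determined by the tables of block $i+1$. Let $G(\Theta,s)\in[0,1]$ be the total variation distance from uniform of the conditional law of $A(s)$ given $\Theta$. Since $A$ and $Y_i$ are independent given $\Theta$,
\begin{equation}\label{dstep}
d_{i+1}=\E\,G(\Theta,Y_i)\le d_i+\E\,G(\Theta,U).
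\end{equation}

Let $S_0=U\in\F_2^r$. For $1\le l\le r$, obtain $S_l$ from $S_{l-1}$ by appending the value of $\alpha_{ir+l}$ on its last $r$ bits. Let $\mathcal A_l=(\alpha_{ir+l+1},\dots,\alpha_{ir+r})$ and $t_l=\TV((\Theta,\mathcal A_l,S_l),(\Theta,\mathcal A_l,U))$. Then $t_0=0$ and $t_r=\E\,G(\Theta,U)$. The triple $(\Theta,\mathcal A_l,S_l)$ is a function of $(\Theta,\mathcal A_{l-1},S_{l-1})$. Replacing $S_{l-1}$ by an independent uniform string therefore changes its law by at most $t_{l-1}$. With $\alpha=\alpha_{ir+l}$, Pinsker's and Jensen's inequalities give
\[
t_l-t_{l-1}\le\E_s\TV\big((\Theta,\mathcal A_l,\alpha(s)),(\Theta,\mathcal A_l,U)\big)\le\sqrt{\E_sI(\alpha(s);\Theta,\mathcal A_l)}.
\]
The entries of $\alpha$ are independent of each other and of $\mathcal A_l$, so
\[
\sum_sI(\alpha(s);\Theta,\mathcal A_l)\le I(\alpha;\Theta\mid\mathcal A_l)\le H(N+r).
\]
Together with \eqref{dstep}, this yields $d_H\le K\sqrt{H(N+r)2^{-r}}$. The claim follows because $Z_H$ contains all messages and $y_K$ is a bit of $Y_H$.\done

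A single table entry is too small a part of an instance to affect an $\eps$-solution. The next lemma spreads every entry over a short program. The interpolation identity in its proof is the one used in \cite{CM}.

\begin{lemma}\label{lem:prog}
For all integers $\nu,R\ge1$, there are an integer $\ell\le R(4R)^{\nu+1}$, a set $\Omega$, indices $i_l\in\{1,\dots,R\}$ and permutations $\pi_{l,0},\pi_{l,1}$ of $\Omega$, for $1\le l\le\ell$, with the following properties. The number $|\Omega|$ is a multiple of $2^R$ and is at most $(4R)^{\nu+1}2^{(1+1/\nu)R}$. For every $\beta:\F_2^R\to\F_2$, there are signs $\sigma_l:\Omega\to\{\pm1\}$ such that the functions
\begin{equation}\label{prog}
F^z_\ell(\tau)=1,\qquad F^z_{l-1}(\tau)=\sigma_l(\tau)\,F^z_l(\pi_{l,z_{i_l}}\tau)
\end{equation}
satisfy $F_0^z(\tau)=(-1)^{\beta(z)}$ for all $z\in\F_2^R$ and $\tau\in\Omega$.
\end{lemma}

\textbf{Proof:} Let $b=\lceil\log(2R)\rceil$, $q=2^{(\nu+1)b}\le(4R)^{\nu+1}$, $d=\lceil R/(\nu b)\rceil$ and $\Omega=\F_q^d$. Then $|\Omega|$ is a power of two between $2^R$ and $q\,2^{(1+1/\nu)R}$. Choose an $\F_2$-subspace $W\subset\F_q$ of size $2^{\nu b}$ and an injective $\F_2$-linear map $\iota:\F_2^R\to W^d$.

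By interpolation on $W^d$, there is a polynomial $\Lambda$ over $\F_q$ with $\Lambda(\iota z)=\beta(z)$ for all $z$ and with total degree at most $d(2^{\nu b}-1)<q-1$. A univariate polynomial of degree less than $q-1$ sums to zero over $\F_q$. Thus, for a generator $\omega$ of $\F_q^*$ and every $\tau\in\Omega$,
\begin{equation}\label{line}
\sum_{t=0}^{q-2}\Lambda\big(\iota z+\omega^t(\tau+\iota z)\big)=\Lambda(\iota z)=\beta(z).
\end{equation}

The points in this sum are the successive images of $\tau$ under the map $\tau\mapsto\omega\tau+(1+\omega)\iota z$. This map is a composition of $R$ permutations, each depending on one bit of $z$. The first is $\tau\mapsto\omega\tau+z_1(1+\omega)\iota e_1$, and for $i\ge2$ the $i$th is $\tau\mapsto\tau+z_i(1+\omega)\iota e_i$. Repeat these $R$ steps $q-1$ times, so that $\ell=R(q-1)$.

Take an $\F_2$-linear map $\lambda:\F_q\to\F_2$ with $\lambda(1)=1$. Set $\sigma_l(\tau)=(-1)^{\lambda(\Lambda(\tau))}$ at the first step of each repetition, and $\sigma_l=1$ otherwise. Applying $\lambda$ to \eqref{line} gives $F_0^z(\tau)=(-1)^{\beta(z)}$.\done

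We view a feasible matrix as the Gram matrix of unit vectors, called \emph{variables}, and use two kinds of \emph{tests}. A linear test is an expression $\sum_s\lambda_sv_s$ with at most five terms and with $|\lambda_s|\in\{\frac12,1\}$. A product test is an expression $\ip{v_1}{v_2}-\ip{v_3}{v_4}$. Variables may repeat within a test. The \emph{residual} of a test is the norm or absolute value of its expression.

\begin{lemma}\label{lem:gad}
Each test has a form $Q=\sum_{i,j}Q_{ij}\ip{v_i}{v_j}$, in its own variables and at most $22$ new ones, such that:
\begin{itemize}
\item[(i)] the $Q_{ij}=Q_{ji}$ are non-negative multiples of $\frac14$ with sum at most $130$;
\item[(ii)] for unit vectors, the squared residual is at most $200Q$;
\item[(iii)] every $\pm1$ assignment with zero residual extends to a $\pm1$ assignment with $Q=0$;
\item[(iv)] for a linear test, the new variables and the sums $\sum_iQ_{ii}$ and $\sum_{i\ne j}Q_{ij}$ do not depend on the signs of the $\lambda_s$.
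\end{itemize}
\end{lemma}

\textbf{Proof:} For a linear test, introduce two variables $t_s,t_s'$ for each term. Put $u_s=t_s$ if $\lambda_s<0$, and $u_s=t_s'$ otherwise. Let
\[
Q=\Big\|\sum_s|\lambda_s|u_s\Big\|^2+\sum_s\big(\|v_s+t_s\|^2+\|t_s+t_s'\|^2\big).
\]
The coefficients sum to at most $65$, and (iv) is clear. The residual is at most the sum of the norms appearing here, of which there are at most $11$. Its square is thus at most $11Q$. For (iii), take $t_s=-v_s$ and $t_s'=v_s$.

For a product test, put $u_\pm=\frac12\big(v_1+v_2\pm(v_3-v_4)\big)$. Introduce variables $t_+,t_-$, and let $Q$ be the sum of the forms of the linear tests $u_+-t_+$ and $u_--t_-$. For unit vectors,
\[
\|u_+\|^2+\|u_-\|^2-2=\ip{v_1}{v_2}-\ip{v_3}{v_4},\qquad \big|\|u_\pm\|^2-1\big|\le3\|u_\pm-t_\pm\|.
\]
Hence the squared residual is at most $18\cdot11\,Q$. If the $v_i$ are signs with $v_1v_2=v_3v_4$, then exactly one of $v_1+v_2$ and $v_3-v_4$ is non-zero. So $u_\pm\in\{\pm1\}$, and we take $t_\pm=u_\pm$.\done

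\subsection{Construction of the hard instances}

\emph{Parameters.} Let
\[
\nu=\lceil4/\delta\rceil,\quad\kappa=2\nu+6,\quad R=\lfloor(1-\delta/2)\log n\rfloor,\quad r=R-1,\quad\eta=\sqrt\eps .
\]
Take $\ell,\Omega,i_l,\pi_{l,s}$ from Lemma \ref{lem:prog}. Fix a map $\tau\mapsto h_\tau$ from $\Omega$ onto $\F_2^R$ whose fibers have equal size. Let $H$ be the largest odd integer such that $K=rH$ satisfies
\begin{equation}\label{Kdef}
K\le10^{-8}\ell^{-2}\eps^{-1/2}.
\end{equation}
For large $n$, we have $10^{-8}\ell^{-2}r^{-1}\ge4(\log n)^{-\kappa}$. Since $\eps^{-1/2}(\log n)^{-\kappa}\ge1$, it follows that
\begin{equation}\label{Hbound}
H\ge3,\qquad H-1\ge\eps^{-1/2}(\log n)^{-\kappa}.
\end{equation}

By Hoeffding's inequality and a union bound, there is a list $\Gamma$ of $k=\lceil2(R+1)/\eps\rceil$ points of $\F_2^R$ such that $\gamma(z)=\E_{g\in\Gamma}\chi_g(z)$ satisfies
\begin{equation}\label{bias}
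\gamma(0)=1,\qquad|\gamma(z)|\le\eta\quad(z\ne0).
\end{equation}
Repeated points of $\Gamma$ count as different indices. For $g\in\Gamma$, let $\hat g\in\F_2^r$ consist of its first $r$ coordinates.

Given the tables, let $z_j=(y_{j-r},\dots,y_j)\in\F_2^R$ be the state of \eqref{rec} at stage $j$, so that $z_0=0$. For $(s,y)\in\F_2^r\times\F_2$, put $\beta_j(s,y)=y+\alpha_j(s)$. Then $\beta_j(z_j)=0$. Let $\sigma_{j,l}$ and $F^z_{j,l}$ be the signs and functions that Lemma \ref{lem:prog} gives for $\beta_j$.

\emph{Variables.} Let $h\in\F_2^R$, $g\in\Gamma$, $\tau\in\Omega$, $b\in\{0,1\}$ and $1\le l\le\ell$. Stage $j\in\{1,\dots,K\}$ has the following variables, listed with their \emph{intended values}:
\begin{align*}
&v^j_h,\ \tilde v^j_h &&\chi_h(z_j),\\
&p^j_{a,g}\quad(0\le a\le D) &&\chi_g(z_j),\\
&u^j_{l,\tau,g,b} &&F^{z_j}_{j,l}(\tau)\,\chi_{g+be_{i_l}}(z_j).
\end{align*}
For every $\tau$, the symbols $u^j_{0,\tau,g,0}$ and $u^j_{\ell,\tau,g,0}$ both denote the variable $p^j_{D,g}$. This agrees with the intended values, since $F_{j,0}^{z_j}=F_{j,\ell}^{z_j}=1$. All symbols $v^0_h$ denote one further variable, with intended value $1$.

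\emph{Tests.} Stage $j$ has five families of tests. Each family contains one test for every choice of its free indices, where $g,g'\in\Gamma$ and $1\le a\le D$:
\begin{align}
&\ip{v^{j-1}_h}{v^{j-1}_{h+(0,\hat g)}}-\ip{v^j_h}{v^j_{h+(\hat g,0)}},\tag{T1}\\
&\ip{p^j_{0,g}}{p^j_{0,g'}}-\ip{v^j_h}{v^j_{h+g+g'}},\tag{T2}\\
&p^j_{a,g}-p^j_{a-1,g},\tag{T3}\\
&\ip{u^j_{l,\tau,g,b}}{u^j_{l,\tau,g',b'}}-\ip{\tilde v^j_{h_\tau}}{\tilde v^j_{h_\tau+g+g'+(b+b')e_{i_l}}},\tag{T4}\\
&u^j_{l-1,\tau,g,0}-\frac{\sigma_{j,l}(\tau)}2\sum_{s,b\in\{0,1\}}(-1)^{sb}\,u^j_{l,\pi_{l,s}\tau,g,b}.\tag{T5}
\end{align}
Family (T1) passes the state on to the next stage, (T2) takes a fingerprint of it, and (T3) carries the fingerprint along the path. Families (T4) and (T5) check it against the table.

The intended values make all residuals zero. For (T1)--(T4), this follows from $\chi_g\chi_{g'}=\chi_{g+g'}$ and from the fact that the last $r$ bits of $z_{j-1}$ are the first $r$ bits of $z_j$. In (T5), the sum over $b$ vanishes unless $s$ is bit $i_l$ of $z_j$, and what remains is \eqref{prog}.

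For the evaluation task only, we add one more family:
\begin{equation}
\ip{v^K_h}{v^K_h}-\ip{v^K_h}{v^K_{h+e_R}}.\tag{T6}
\end{equation}
The intended values make its residuals zero if $y_K=0$.

\emph{Objective.} Replace each test by its form from Lemma \ref{lem:gad}, using separate new variables for each test. Average the forms within each family, and let $P$ be the sum of these averages. For unit vectors with Gram matrix $X$,
\begin{equation}\label{pen}
P=\ip MX+\mu\ge0,\qquad w(M)\le130(5K+1)\le780K,
\end{equation}
where $M$ is non-negative with zero diagonal and $\mu$ is the sum of the diagonal coefficients. The tables enter only through the signs in (T5), so $\mu$ and $w(M)$ do not depend on them. Without (T6), some $\pm1$ assignment has $P=0$. In that case $f^*=-\mu$, and there is an optimal solution of rank one.

\emph{Size.} Since $D\le k$ and $(1+1/\nu)(1-\delta/2)\le1-\delta/4$, the number of tests is
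\[
O(K\ell k^2|\Omega|)\le\eps^{-5/2}\,n^{1-\delta/4}(\log n)^{O(1)}=o(n).
\]
We add unused variables to reach exactly $n$. Multiplying $M$ by $16\ell Dk^2|\Omega|$ makes all entries integers below $n^2$, so the scaled instance is sparse. Scaling affects neither task, and we keep the normalization \eqref{pen}.

\emph{Agents.} Agent $0$ receives (T1), (T2), (T6) and the unused variables. If Alice owns $\alpha_j$, then agent $0$ also receives (T3)--(T5) of stage $j$. If Bob owns $\alpha_j$, then agent $D$ receives (T4) and (T5), and agent $a$ receives the tests (T3) with index $a$. The set $J_a$ consists of the variables of agent $a$, and $M^a$ is its contribution to $M$.

The only shared variables are the $p^j_{a,g}$ with $a<D$ in Bob's stages, each shared by agents $a$ and $a+1$. Thus $\mathcal G$ is a path, and neighbors share at most $Kk\le\eps^{-3/2}\log n$ indices. The matrix $M^0$ depends only on Alice's tables, and $M^D$ only on Bob's. The other local matrices and all index sets are fixed.

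\subsection{Analysis of the lower bound}

For unit vectors $(v_h)_{h\in\F_2^R}$, define $x(z)=\|\E_h\chi_h(z)v_h\|^2$. Orthogonality of the characters gives
\begin{equation}\label{four}
\E_h\ip{v_h}{v_{h+c}}=\sum_zx(z)\chi_c(z)\qquad(c\in\F_2^R).
\end{equation}
Taking $c=0$ shows that $x$ is a probability distribution.

Now assign arbitrary unit vectors, of any dimension, to all variables. Let $x_j$ and $\tilde x_j$ be the distributions defined by $(v^j_h)$ and $(\tilde v^j_h)$. Note that $x_0(z_0)=1$. Let $\rho_j^2$ be the sum, over the five families of stage $j$, of the mean squared residual. The mean residual in each of these families is then at most $\rho_j$.

The next lemma is the core of the proof. The length $D$ multiplies only the term that is quadratic in $\rho_j$, as anticipated in Remark \ref{rem:idea}.

\begin{lemma}\label{lem:step}
For $1\le j\le K$,
\[
x_j(z_j)\ge x_{j-1}(z_{j-1})-6\ell^2\big(\eta+\rho_j+D^2\rho_j^2\big).
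\]
\end{lemma}

\textbf{Proof:} Write $\rho=\rho_j$ and $s_*=(y_{j-r},\dots,y_{j-1})$. Let $\bar z=(s_*,y_j+1)$ be the wrong successor of $z_{j-1}$, so that $\beta_j(\bar z)=1$.

(1) \emph{The mass of $z_{j-1}$ passes to $z_j$ and $\bar z$.} Multiply (T1) by $\chi_{\hat g}(s_*)$ and average over $h$ and $g$. By \eqref{four},
\[
\Big|\sum_{y,s}x_{j-1}(y,s)\,\gamma(s+s_*,0)-\sum_{s,y}x_j(s,y)\,\gamma(s+s_*,0)\Big|\le\rho,
\]
where $s\in\F_2^r$ and $y\in\F_2$. By \eqref{bias}, the first sum is at least $x_{j-1}(z_{j-1})-\eta$, and the second is at most $x_j(z_j)+x_j(\bar z)+\eta$. Hence
\begin{equation}\label{s1}
x_j(z_j)\ge x_{j-1}(z_{j-1})-x_j(\bar z)-2\eta-\rho .
\end{equation}

(2) \emph{Mass on $\bar z$ is visible at the far end.} Let $\phi_a=\E_g\chi_g(\bar z)p^j_{a,g}$. Multiplying (T2) by $\chi_{g+g'}(\bar z)$ and averaging gives
\[
\|\phi_0\|^2\ge\sum_zx_j(z)\gamma(z+\bar z)^2-\rho\ge x_j(\bar z)-\rho .
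\]
By (T3) and the triangle inequality, $\|\phi_0-\phi_D\|\le D\rho$. Therefore
\begin{equation}\label{s2}
x_j(\bar z)\le\rho+2D^2\rho^2+2\|\phi_D\|^2 .
\end{equation}

(3) \emph{The check forces $\phi_D$ to be short.} Let $\zeta_l$ and $\zeta_l'$ be the mean residuals of the tests (T4) and (T5) with a given $l$. Their averages over $l$ are at most $\rho$. Define
\[
\psi_{l,b}(\tau)=\E_g\,\chi_{g+be_{i_l}}(\bar z)\,u^j_{l,\tau,g,b},\qquad\Delta_l=\psi_{l,0}-\psi_{l,1},
\]
and $\psi_{0,0}(\tau)=\E_g\chi_g(\bar z)u^j_{0,\tau,g,0}$. Then $\psi_{0,0}(\tau)=\psi_{\ell,0}(\tau)=\phi_D$ for all $\tau$.

Expand $\|\Delta_l(\tau)\|^2$ into inner products, and replace each of them using (T4). Since $h_\tau$ is uniform when $\tau$ is uniform, \eqref{four} gives
\[
\E_\tau\|\Delta_l(\tau)\|^2\le\sum_z\tilde x_j(z)\,\gamma(z+\bar z)^2\big(1-\chi_{e_{i_l}}(z+\bar z)\big)^2+4\zeta_l .
\]
The term $z=\bar z$ vanishes. By \eqref{bias}, it follows that
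\begin{equation}\label{delta}
\E_\tau\|\Delta_l(\tau)\|\le2\sqrt{\eta^2+\zeta_l}.
\end{equation}

Let $t$ be bit $i_l$ of $\bar z$. Multiplying (T5) by $\chi_g(\bar z)$ and averaging over $g$ produces the vector
\[
\psi_{l-1,0}(\tau)-\sigma_{j,l}(\tau)\Big[\psi_{l,0}(\pi_{l,t}\tau)-\tfrac12\Delta_l(\pi_{l,t}\tau)+\tfrac12\Delta_l(\pi_{l,1-t}\tau)\Big].
\]
The average of its norm over $\tau$ is at most $\zeta_l'$. Put $E_l=\E_\tau\|\psi_{l,0}(\tau)-F^{\bar z}_{j,l}(\tau)\phi_D\|$. The maps $\pi_{l,0}$ and $\pi_{l,1}$ are permutations, so \eqref{prog} and \eqref{delta} give
\[
E_{l-1}\le E_l+\zeta_l'+2\sqrt{\eta^2+\zeta_l}.
\]
We have $E_\ell=0$. Since $\beta_j(\bar z)=1$, we also have $F_{j,0}^{\bar z}=-1$, and so $E_0=2\|\phi_D\|$. Summing over $l$ and using concavity of the square root yields $2\|\phi_D\|\le\ell\big(\rho+2\sqrt{\eta^2+\rho}\big)$. Hence
\begin{equation}\label{s3}
2\|\phi_D\|^2\le\ell^2(\rho^2+4\eta^2+4\rho).
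\end{equation}
Combining \eqref{s1}, \eqref{s2} and \eqref{s3}, and using $\eta\le1$ and $\ell,D\ge1$, proves the lemma.\done

\begin{lemma}\label{lem:sound}
If $P\le2\eps w(M)$, then $x_K(z_K)\ge9/10$. If (T6) is present and $y_K=1$, then $f^*+\mu>2\eps w(M)$.
\end{lemma}

\textbf{Proof:} Suppose $P\le2\eps w(M)$. By Lemma \ref{lem:gad}(ii) and \eqref{pen}, $\sum_j\rho_j^2\le200P\le10^6K\eps$. The Cauchy--Schwarz inequality gives $\sum_j\rho_j\le10^3K\sqrt\eps$. Since $D\le\eps^{-1/4}$, we also have $D^2\sum_j\rho_j^2\le10^6K\sqrt\eps$. Summing Lemma \ref{lem:step} over $j$ and using \eqref{Kdef},
\[
1-x_K(z_K)\le6\ell^2K\sqrt\eps\,(1+10^3+10^6)\le\tfrac1{10}.
\]
Suppose in addition that (T6) is present and $y_K=1$. By \eqref{four}, the mean residual of (T6) is at least $2x_K(z_K)\ge9/5$. Then $P\ge3/200$, whereas $2\eps w(M)\le1560K\eps<10^{-4}$. This is a contradiction. So in this case the minimum $f^*+\mu$ of $P$ exceeds $2\eps w(M)$.\done

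\textbf{Proof of Theorem \ref{thm:lower}:} We prove the bound for the larger bandwidth $B=\lfloor n^{1-3\delta/4}\rfloor$. By \eqref{Hbound}, it suffices to rule out an algorithm with $T<(H-1)D$ rounds. Suppose that one exists, and run it on the instance built from uniformly random tables.

A correct output of agent $0$ determines $y_K$. For the solving task, an $\eps$-solution has $P\le\eps w(M)$. The output block contains the Gram matrix of $(v^K_h)$ and therefore determines $x_K$. By Lemma \ref{lem:sound}, the most likely point of $x_K$ is $z_K$. For the evaluation task, $f^*+\mu=0$ if $y_K=0$, and $f^*+\mu>2\eps w(M)$ otherwise. So a correct estimate is at most $\eps w(M)-\mu$ exactly when $y_K=0$.

Let Alice simulate agent $0$ and Bob simulate agent $D$. Both know the inputs of all intermediate agents. Information moves by one link per round. Hence what agent $0$ sends in round $t$ is determined by its input, the common random string, and what agent $D$ sent in rounds up to $t-D$. The same holds with the two ends exchanged.

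For $1\le i\le H-2$, let $\Pi_i$ list everything sent in rounds up to $iD$ by agent $D$ if $i$ is odd, and by agent $0$ if $i$ is even. Bob can compute $\Pi_1$ alone, and each later $\Pi_i$ can be computed by its sender from $\Pi_{i-1}$. Since $H$ is odd, $\Pi_{H-2}$ comes from Bob. The output of agent $0$ depends on the messages of agent $D$ only up to round $T+1-D\le(H-2)D$. Alice can therefore compute this output. She sends the resulting guess for $y_K$ as $\Pi_{H-1}$, and it is correct with probability at least $2/3$.

Each $\Pi_i$ can be encoded in $N=HD(B+1)$ bits, and $2^r\ge n^{1-\delta/2}/4$. Thus
\[
K^2H(N+r)2^{-r}=O\big(K^4D\,n^{-\delta/4}\big)=O\big(\eps^{-9/4}n^{-\delta/4}\big)=o(1).
\]
By Lemma \ref{lem:ptr}, the guess is correct with probability at most $\frac12+o(1)$. This is a contradiction for large $n$.\done

\textbf{Proof of Corollary \ref{cor}:} Take the instance for the solving task with $D=\lfloor\eps^{-1/4}\rfloor$, and delete the unused variables. The weighted graph of $M$ is connected, because each form connects the variables of its test and (T1)--(T5) link all variables. Assign each vertex to the lowest-numbered agent that holds it. By the construction in Lemma \ref{lem:gad}, each shared variable contributes exactly one edge between vertices of different agents. That edge joins consecutive agents and does not depend on the tables. The agents can therefore simulate the vertex algorithm round by round, with bandwidth $Kk(n^{1-\delta}+1)\le\lfloor n^{1-3\delta/4}\rfloor$. Agent $0$ obtains all vectors $v^K_h$, so the preceding proof applies.\done

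\subsection{Analysis of the algorithm with long messages}

\textbf{Proof of Theorem \ref{thm:upper}:} We have $\varphi_c(i)=0$ when $\dist(c,i)\ge L$, and all agents holding a given index are pairwise neighbors. Thus the block of \eqref{glue} needed by agent $a$ involves only agents $c$ within distance $L+1$ of $a$. Likewise, $\Phi_cM\Phi_c$ involves only the matrices of agents within distance $L+1$ of $c$. Hence $2L+2$ rounds suffice. On a sparse instance, a message lists at most $10n$ entries with their positions and owners, which takes $O(n\log n)$ bits.

The matrix \eqref{glue} is positive semi-definite, and $X_{ii}=\|\varphi(i)\|^2=1$. Suppose $M_{ij}>0$. Then one agent holds both $i$ and $j$, so $|\dist(c,i)-\dist(c,j)|\le1$ for all $c$. Therefore
\[
|\xi_c(i)-\xi_c(j)|\le(e^\theta-1)e^{-\theta\dist(c,i)}\le2\theta\Big(\xi_c(i)+\frac1{2\sqrt m}\Big).
\]
Since $\|\xi(i)\|\ge\frac12$, we obtain $\|\xi(i)-\xi(j)\|\le4\theta\|\xi(i)\|$. Thus $\|\varphi(i)-\varphi(j)\|\le8\theta$, and $1-\ip{\varphi(i)}{\varphi(j)}\le32\theta^2=\eps$. Let $X^*$ be optimal for \eqref{sdp}. By the choice of $X^c$ and the bound $|X^*_{ij}|\le1$,
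\[
\ip MX\le\sum_c\ip{\Phi_cM\Phi_c}{X^*}=\sum_{i,j}M_{ij}X^*_{ij}\ip{\varphi(i)}{\varphi(j)}\le f^*+\eps w(M).
\]
So $X$ is an $\eps$-solution.\done

\section{Conclusion}\label{sec:con}

This paper has shown that the rate of distributed SDP with diagonal constraints depends on the length of the messages. On sparse instances, messages of $O(n\log n)$ bits give the accelerated rate $\eps^{-1/2}$ up to a logarithmic factor. Messages of $n^{1-\delta}$ bits force $\eps^{-3/4}$ rounds up to logarithmic factors. Neither a tree-structured network, small overlaps, a rank-one solution nor unlimited local computation removes this obstacle.

We have not given an algorithm that matches the lower bound, and we have not optimized the logarithmic factors. The hard graphs are weighted and have vertices of large degree. Extending the bound to unweighted graphs of bounded degree is a natural next step.

\end{document}
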